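# Optimal confidence intervals for the signal in spectral biclusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral biclustering reports singular vector pairs $(u_j,v_j)$ of a noisy matrix $X=M+Z$. We determine how accurately the captured signal $u_j^TMv_j$ can be inferred when $Z$ is an $n\times n$ standard Gaussian matrix and $M$ is arbitrary. The minimax length of a confidence interval is $n^{1/6}j^{1/12}$, up to logarithmic factors, although the selection bias can be of order $\sqrt n$. This length is attained by explicit intervals that are valid in finite samples for all $j$ simultaneously. For the leading pair the minimax length is exactly of order $n^{1/6}$, and exact conditional inference attains it. Deeper in the spectrum, the standard conditional intervals lose a polynomial factor.

## 1 Introduction

Let $X\in\mathbf R^{n\times n}$ be a data matrix, with genes as rows and samples as columns, say. Score-based biclustering looks for index sets $I,J$ that make $e_I^TXe_J$ large, where $e_I$ is the indicator vector of $I$. *Spectral* biclustering replaces the indicators by unit vectors. The critical points of the score $u^TXv$ are then the singular pairs of
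$$X=\sum_{j=1}^n s_ju_jv_j^T,\qquad s_1>\dots>s_n>0,$$
and each pair is read as a weighted bicluster. In practice several pairs are inspected and the most interpretable ones are reported [12].

We consider the model
$$X=M+Z,\qquad Z_{ik}\overset{\text{iid}}\sim\mathcal N(0,\sigma^2). \tag{1.1}$$
Nothing is assumed about the rank, norm or spectrum of $M$. The noise level is known and we set $\sigma=1$. All lengths below scale with $\sigma$.

Lee, Sun and Taylor [14] measure the significance of a selected submatrix by the signal $e_I^TMe_J$ it contains. The corresponding target and null hypothesis for a singular pair are
$$\theta_j=u_j^TMv_j,\qquad H_{0,j}:\theta_j=0. \tag{1.2}$$
If the pair were fixed in advance, $s_j=u_j^TXv_j$ would estimate $\theta_j$ with standard error 1. After selection the error can be as large as $\|Z\|_{\rm op}\approx2\sqrt n$. We ask how much of this loss is unavoidable.

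Let $\mathcal L_\alpha(n,j)$ be the infimum of all $w$ for which some interval $\mathcal C(X)$ satisfies
$$\mathbf{Pr}_M\big(\theta_j\in\mathcal C(X),\ |\mathcal C(X)|\le w\big)\ge1-\alpha\quad\text{for every }M .$$
Put $\delta_j=n^{1/6}j^{1/12}$. Our main result is that for fixed $\alpha\in(0,1)$, large $n$ and all $j\le n$,
$$c_\alpha\,\delta_j(\log n)^{-18}\le\mathcal L_\alpha(n,j)\le C\,\delta_j(\log n)^3. \tag{1.3}$$

The argument has three parts.

1. Section 2 constructs intervals with finite-sample coverage and bounds their length for every $M$.
2. Section 3 shows that no procedure, conditional or not, does substantially better.
3. Section 4 removes the logarithms for the leading pair, giving $\mathcal L_\alpha(n,1)\asymp n^{1/6}$.

The longer proofs are in the appendix. Throughout, $\ell=\log n$, the letters $c,C$ denote positive absolute constants that may change from line to line, and $n$ is large in all statements about length.

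### 1.1 Related work

Lee, Sun and Taylor [14] divide biclustering methods into score-based and spectral algorithms. They give exact selective inference for score-based algorithms whose selection events are polyhedral, which leaves out the spectral family. Simultaneous inference over all unit $u,v$, in the spirit of Berk et al. [1], covers that family at length of order $\sqrt n$.

The closest work is by Choi, Taylor and Tibshirani [8], who build on the Kac–Rice test [20]. They obtain exact intervals for $\theta_j$ by conditioning on the singular vectors and on the other singular values. Perry et al. [16] extend this to the proportion of variance explained. We are not aware of earlier bounds on the length of these intervals for general $M$, or of minimax lower bounds for $\theta_j$. Bykhovskaya, Gorin and Sodin [7] give intervals for a different target, the spike strengths of a fixed-rank signal.

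The number $\theta_j$ is also the oracle shrinkage of $s_j$ in matrix denoising. Its limit is known for fixed-rank signals [17] and for signals with a limiting spectrum [6, 21], following Ledoit and Péché [13]. The estimator (2.3) below is the formula from that literature with a particular bandwidth. Cipolloni et al. [9] prove sharp concentration of singular vector overlaps in the bulk of the spectrum. The worst cases for our problem lie at edges and cusps of the spectrum.

Our proofs use the random characteristics of von Soosten and Warzel [23] (see also [11]) and Biane's description of free convolution [2]. The hard instances are a critical spike [3] and the closing of a spectral gap, studied by Brézin and Hikami [4]. Section 4 adapts to singular values a gap monotonicity known for Dyson Brownian motion [15, 22].

## 2 A framework for evaluating a singular pair

### 2.1 The significance of a singular pair

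In the coordinates $X=U\operatorname{diag}(s)V^T$, the law of $X$ has density proportional to
$$\exp\Big(-\tfrac12\sum_js_j^2+\sum_js_j\theta_j\Big)\prod_{i<k}|s_i^2-s_k^2| \tag{2.1}$$
with respect to Haar measure in $U,V$ and Lebesgue measure in $s$. Each $\theta_j$ depends only on $U,V$. Define
$$P_j(x)=\prod_{k\ne j}|x^2-s_k^2|,\qquad f_{j,\theta}(x)=e^{-(x-\theta)^2/2}P_j(x).$$
Given $U,V$ and the other singular values, $s_j$ has density proportional to $f_{j,\theta_j}$ on $(s_{j+1},s_{j-1})$, where $s_0=\infty$ and $s_{n+1}=0$. The intervals of [8] invert the distribution function of this law.

Confining $s_j$ between its neighbors is costly. The distribution function has $\theta$-derivative at most $s_{j-1}-s_{j+1}$ in absolute value, so the interval has length at least $(1-\alpha)/(s_{j-1}-s_{j+1})$. For $j\ge2$ these spacings sum to at most $2s_1$. When $M=0$, at least half of the intervals therefore have length at least $c(1-\alpha)\sqrt n$, with high probability.

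We instead let $s_j$ move past its neighbors. Define
$$T_j(\theta)=\frac12\int_{-1}^1\frac{f_{j,\theta}(s_j+a)}{f_{j,\theta}(s_j)}\,da,\qquad \mathcal C_j=\{\theta:T_j(\theta)\le n/\alpha\}. \tag{2.2}$$
Since $T_j$ is convex, $\mathcal C_j$ is an interval.

To find its coverage, let $s$ in (2.1) range over all of $\mathbf R^n$, with no constraint on order or signs. The law of $X$ is unchanged. So is the sum $\sum_jT_j(\theta_j)$, which is invariant under permutations and sign changes of the decomposition. In these coordinates the conditional density of $s_j$ is proportional to $f_{j,\theta_j}$ on the whole line. The integrand in (2.2) thus has mean one at $\theta=\theta_j$, and $\mathbf E\sum_jT_j(\theta_j)=n$. Markov's inequality gives the following.

**Theorem 2.1.** *For every $n$ and $M$,*
$$\mathbf{Pr}(\theta_j\in\mathcal C_j\text{ for all }j)\ge1-\alpha .$$
*In particular, rejecting $H_{0,j}$ when $T_j(0)>n/\alpha$ controls the family-wise error rate at level $\alpha$.*

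The index $j$ may therefore be chosen after looking at the data.

### 2.2 Length under an arbitrary signal

The intervals concentrate around the estimator
$$\hat\theta_j=s_j-2\operatorname{Re}\sum_{k=1}^n\frac{z}{z^2-s_k^2},\qquad z=s_j+\frac{i}{\delta_j}. \tag{2.3}$$

**Theorem 2.2.** *For every $M$, with probability at least $1-1/n$,*
$$\log T_j(\theta)\ge\frac{|\theta-\hat\theta_j|}{2\delta_j}-C\ell^3\quad\text{for all }j\text{ and }\theta .$$
*On this event $|\mathcal C_j|\le C\delta_j(\ell^3+\log\frac1\alpha)$ for all $j$.*

The proof is in Appendices A and B. Its main step shows that, whatever $M$ is, the logarithm of the characteristic polynomial is nearly affine within distance $1/\delta_j$ of $s_j$ in the upper half plane.

Theorems 2.1 and 2.2 give the upper bound in (1.3). Taking $\alpha=1/n$, they also give
$$\mathbf{Pr}\big(|\hat\theta_j-\theta_j|\le C\delta_j\ell^3\text{ for all }j\big)\ge1-2/n. \tag{2.4}$$
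At a fixed level, the tests thus reject every $H_{0,j}$ with $|\theta_j|\ge C\delta_j\ell^3$, with probability tending to one.

## 3 Minimax lower bounds

When two singular values are close, the data cannot tell how the signal is divided between the two pairs. To quantify this, let $A=U^TMV$ and
$$r_{jk}=\big((A_{jj}-A_{kk})^2+(A_{jk}+A_{kj})^2\big)^{1/2}\ge|\theta_j-\theta_k|.$$

Take any prior on $M$, and multiply $M$ on both sides by independent Haar orthogonal matrices. This does not change the joint law of the $s_j$, $\theta_j$ and $r_{jk}$. Given $X$, the law of $A$ is the symmetrized prior tilted by $\exp(\sum_is_iA_{ii}-\|A\|_F^2/2)$.

Let $k\ne j$ be a function of the singular values. Condition further on the orbit of $A$ under conjugation by rotations of the $(j,k)$ coordinate plane. These rotations preserve the prior, $\|A\|_F$, $r_{jk}$, $A_{jj}+A_{kk}$ and the other diagonal entries. On the orbit,
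$$\theta_j=\text{const}+\tfrac12r_{jk}\cos\vartheta,$$
where the angle $\vartheta$ has density proportional to $\exp\{\frac12(s_j-s_k)r_{jk}\cos\vartheta\}$.

This density is at most $C(1+|s_j-s_k|r_{jk})^{1/2}$. The set of angles whose cosine lies in an interval of length $t$ has measure at most $C\sqrt t$. Hence an interval of length $w$ contains $\theta_j$ with conditional probability at most
$$C\big(w/r_{jk}+w|s_j-s_k|\big)^{1/2}.$$
Averaging over the prior gives the following criterion.

**Lemma 3.1.** *Suppose that for some prior on $M$ and some $k=k(s)\ne j$,*
$$\mathbf{Pr}\big(r_{jk}\ge\Delta,\ |s_j-s_k|\le1/\Delta\big)\ge\frac{1+\alpha}2 .$$
*Then $\mathcal L_\alpha(n,j)\ge c(1-\alpha)^2\Delta$.*

For $j=1$ we apply the lemma to a rank-one signal at the threshold where it leaves the noise spectrum. For large $j$ we use $j$ equal spikes, tuned so that the two parts of the spectrum just touch. The details are in Appendix C.

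**Theorem 3.2.** *For $\alpha\in(0,1)$ and $n\ge n_\alpha$,*
$$\mathcal L_\alpha(n,1)\ge c_\alpha n^{1/6},\qquad \mathcal L_\alpha(n,j)\ge c_\alpha\delta_j\ell^{-18}\quad\text{for all }j\le n .$$
*The first bound holds even if $M$ is known to have rank one.*

## 4 Exact inference for the leading pair

The largest singular value has no upper neighbor, so the objection in Section 2.1 does not apply to it. The conditional interval of [8] is
$$\mathcal C^{\rm cond}=\Big\{\theta:\frac\alpha2\le\frac{\int_{s_2}^{s_1}f_{1,\theta}}{\int_{s_2}^\infty f_{1,\theta}}\le1-\frac\alpha2\Big\}.$$
It has coverage exactly $1-\alpha$, conditionally on the selected pair.

The function $g=\log f_{1,\theta}$ is concave on $(s_2,\infty)$. Its curvature at $s_1$ is
$$H^2=-g''(s_1)=1+\sum_{k\ge2}\Big(\frac1{(s_1-s_k)^2}+\frac1{(s_1+s_k)^2}\Big).$$
Since $1/H\le s_1-s_2$, we have $-g''\le4H^2$ within distance $1/(2H)$ of $s_1$.

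The slope $p=g'(s_1)$ equals $\theta$ plus a function of the data. Suppose $|p|>4H/\alpha$. By concavity, the mass on the downhill side of $s_1$ is at most $f_{1,\theta}(s_1)/|p|$. On the uphill side $g$ keeps increasing over a distance $1/(2H)$, so the mass there is at least $f_{1,\theta}(s_1)/(2H)$. One tail thus has probability below $\alpha/2$, and $\theta\notin\mathcal C^{\rm cond}$. It follows that $|\mathcal C^{\rm cond}|\le8H/\alpha$.

It remains to bound $H$. Appendix D shows that pure noise is the worst case.

**Theorem 4.1.** *For every $n\ge2$, $H$ is stochastically largest when $M=0$, and in that case $H=O_P(n^{1/6})$. Hence $|\mathcal C^{\rm cond}|=O_P(n^{1/6})$ uniformly in $M$, and $\mathcal L_\alpha(n,1)\asymp n^{1/6}$ for each $\alpha\in(0,1)$.*

## 5 Conclusion

Most of the selection bias of a singular pair can be removed without any assumption on the signal, and without randomizing or splitting the data. The irreducible error grows from $n^{1/6}$ at the top of the spectrum to $n^{1/4}$ in the bulk. Conditioning on the neighboring singular values is rate optimal at the top and wasteful in the bulk.

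We have not determined the logarithmic factors for growing $j$. Our results also concern the weighted bicluster $u_jv_j^T$. The optimal length for a submatrix obtained by thresholding $u_j$ and $v_j$ remains open.

## Appendix A. Regularity of the spectrum

Let $B_t$ be a matrix of independent standard Brownian motions, and put $X_t=M+B_t$ and $X=X_1$. The *points* at time $t$ are the $2n$ numbers $\lambda=\pm s_k(X_t)$. Write $\langle g\rangle_t=\frac12\sum_\lambda g(\lambda)$, and let $\mathcal N_t(x)$ be the number of points greater than $x$.

For $z=x+i\eta$ with $\eta>0$, let $\psi=\arg(z-\lambda)\in(0,\pi)$ and define
$$L_t(z)=\langle\log(z-\lambda)\rangle_t,\qquad m_t=L_t',\qquad \kappa_t(z)=\langle|z-\lambda|^{-2}\rangle_t,$$
$$\rho_t=-\operatorname{Im}m_t=\eta\kappa_t,\qquad N_t=\operatorname{Im}L_t-\eta\operatorname{Re}m_t=\langle\psi-\sin\psi\cos\psi\rangle_t .$$

We have $\eta\rho_t=\langle\sin^2\psi\rangle_t$. The function $\psi-\sin\psi\cos\psi$ is comparable to $\sin^3\psi$ on $(0,\pi/2]$, and its values at $\psi$ and $\pi-\psi$ sum to $\pi$. So $N_t$ is a smoothed counting function:
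$$|N_t(z)-\tfrac\pi2\mathcal N_t(y)|\le C\eta\rho_t(z)\quad\text{if }|y-x|\le2\eta, \tag{A.1}$$
$$N_t(z)\ge c\,\mathcal N_t(x),\qquad N_t(z)\ge c\eta^3\langle|z-\lambda|^{-3}\rangle_t\ge c\eta^3\kappa_t(z)^{3/2}n^{-1/2}. \tag{A.2}$$
The last step is Hölder's inequality.

Let $\Phi(\omega)=\omega+m_0(\omega)$, so that $\operatorname{Im}\Phi(\omega)=(1-\kappa_0(\omega))\operatorname{Im}\omega$. Biane [2] shows that $\Phi$ maps $\{\operatorname{Im}\omega>0,\ \kappa_0(\omega)<1\}$ conformally onto the upper half plane.

For $z,\omega$ in the upper half plane and $\eta=\operatorname{Im}z$, call $z$ and $\omega$ *linked* if
$$|z-\Phi(\omega)|\le\frac\eta{100},\qquad|m_1(z)-m_0(\omega)|\le\frac{C\ell}\eta,\qquad|N_1(z)-N_0(\omega)|\le C\ell .$$

**Lemma A.1.** *There is an absolute constant $C_0\ge1$ such that, for every $M$, the following hold on an event $\mathcal E$ of probability at least $1-1/n$.*

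1. *Every $z$ with $\eta\in[n^{-3},1]$ and $\eta\rho_1(z)\ge C_0\ell^2$ is linked to some $\omega$.*
2. *Every $\omega$ with $\tilde\eta=\operatorname{Im}\Phi(\omega)\in[n^{-2},1]$ and $\tilde\eta\rho_0(\omega)\ge C_0\ell^2$ is linked to some $z$.*

*Proof.* Let $z_t$ solve $\dot z_t=m_t(z_t)$ with $z_0=\omega$. Its imaginary part satisfies $\dot\eta_t=-\eta_t\kappa_t(z_t)$. Hence, along the flow,
$$\int_0^t\kappa=\log\frac{\eta_0}{\eta_t},\qquad\int_0^t\frac\kappa\eta\le\frac1{\eta_t},\qquad\int_0^t\frac\kappa{\eta^2}\le\frac1{\eta_t^2}. \tag{A.3}$$

The points are the eigenvalues of $\left(\begin{smallmatrix}0&X_t\\X_t^T&0\end{smallmatrix}\right)$. Itô's formula for the log-determinant gives, at fixed $z$,
$$dL_t(z)=-\sum_kg_k\,d\beta_k-\tfrac12\Big(m_t(z)^2+\sum_kg_k^2\Big)dt,\qquad g_k=\frac{s_k}{z^2-s_k^2}.$$
Here $d\beta_k=u_k^T\,dB_t\,v_k$ define independent Brownian motions. Along the flow the terms involving $m_t$ cancel, leaving
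$$d[m_t(z_t)]=-\sum g_k'\,d\beta_k-\sum g_kg_k'\,dt,$$
$$d[N_t(z_t)]=-\sum(\operatorname{Im}g_k-\eta\operatorname{Re}g_k')\,d\beta_k-\sum\big(\tfrac12\operatorname{Im}(g_k^2)-\eta\operatorname{Re}(g_kg_k')\big)dt .$$

We have $\sum|g_k|^2\le\kappa$ and $\sum|g_k'|^2\le\kappa/\eta^2$. Fix $\omega$ with $\operatorname{Im}\omega\le n$, and stop the flow when $\eta_t$ reaches a dyadic level $y\ge n^{-4}/2$. By (A.3), the first process has total drift at most $1/y$ and quadratic variation at most $1/y^2$. For the second process both are at most $C\ell$. The exponential martingale inequality and a union bound over $y$ show that, with probability at least $1-n^{-60}$,
$$|m_t(z_t)-m_0(\omega)|\le C\ell/\eta_t,\qquad|N_t(z_t)-N_0(\omega)|\le C\ell \tag{A.4}$$
for all $t\le1$ with $\eta_t\ge n^{-4}$.

Let $\mathcal D$ be the set of $\omega$ with $n^{-3}\le\operatorname{Im}\omega\le n$ that lie within $n^5$ of a point at time 0. It has an $n^{-20}$-net of size $O(n^{47})$. Let $\mathcal E$ be the event that (A.4) holds on the net and $\|Z\|_{\rm op}\le n$.

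We have $|m_t(z)-m_t(z')|\le\frac12|z-z'|(\kappa_t(z)+\kappa_t(z'))$. By (A.3) and Grönwall's inequality, two trajectories separate by a factor of at most $n^5$ while both stay above height $n^{-4}$. In that region $m_t$ and $N_t$ are $Cn^9$-Lipschitz. So on $\mathcal E$, (A.4) holds for every $\omega\in\mathcal D$ while $\eta_t\ge n^{-3}$.

Suppose such a trajectory satisfies $\eta_t\max\{\rho_0(\omega),\rho_t(z_t)\}\ge C_0\ell^2/2$. Since $\eta$ decreases along the flow, (A.4) gives $\rho_\tau(z_\tau)=(1+o(1))\rho_0(\omega)$ for all $\tau\le t$. Therefore, if $C_0$ is large,
$$|z_t-\omega-tm_0(\omega)|\le C\ell\int_0^t\frac{d\tau}{\eta_\tau}\le\frac{C\ell}{\rho_0(\omega)}\int_0^t\kappa\le\frac{C\ell^2}{\rho_0(\omega)}\le\frac{\eta_t}{100}. \tag{A.5}$$

For part 1, solve the flow backward from $z_1=z$. Along it $|m_t|\le n^4$ and $|d\eta_t^2/dt|\le2n$. The hypothesis places $z$ within $\sqrt n$ of a point at time 1, and by Weyl's inequality that point is within $n$ of a point at time 0. Hence $\omega=z_0\in\mathcal D$, and (A.4)–(A.5) give the link.

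For part 2, we have $\kappa_0(\omega)=\rho_0/(\rho_0+\tilde\eta)\ge1/2$, so $\omega\in\mathcal D$. Run the flow until time 1 or until $\eta_t=\tilde\eta/2$. At that time (A.5) gives $1.01\,\eta_t\ge\tilde\eta$. So the flow reaches time 1, and $z_1$ is linked to $\omega$. ∎

The exponents $1/6$ and $1/12$ come from the next inequality.

**Lemma A.2.** *Let $\omega=\xi+i\nu$ satisfy $\frac12\le\kappa_0(\omega)<1$ and $\mathcal N_0(\xi)\le J$, where $\nu>0$ and $J\ge1$. Then*
$$|\Phi'(\omega)|\ge c\min\{\nu n^{-1/2},\ \nu^2n^{-2/3}J^{-1/3}\}.$$

*Proof.* Put $d=|\omega-\lambda|$. Direct calculation gives
$$\Phi'(\omega)=1-\kappa_0(\omega)+2\nu^2\langle d^{-4}\rangle_0+2i\nu\langle(\xi-\lambda)d^{-4}\rangle_0 .$$
Also $d\le\nu+(\xi-\lambda)+2d\,\mathbf 1\{\lambda>\xi\}$. Multiply by $d^{-4}$, sum, and apply Hölder's inequality on both sides:
$$cn^{-1/2}\le\langle d^{-3}\rangle_0\le\frac{|\Phi'(\omega)|}\nu+2J^{1/4}\Big(\frac{|\Phi'(\omega)|}{\nu^2}\Big)^{3/4}.$$
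One of the last two terms is at least $cn^{-1/2}/2$. ∎

**Lemma A.3.** *Suppose $\mathcal E$ holds. Let $j\le n$, $h=1/\delta_j$, and $\mathcal N_1(x_0)\le j$. Then $|m_1'(z)|\le C\ell^2/\eta^2$ on the box*
$$Q=\{z=x+i\eta:\ |x-x_0|\le h,\ n^{-2}\le\eta\le2h\}.$$

*Proof.* We first bound $N_1$ on $Q$. Let $R=2h\rho_1(x_0+2ih)$. Comparing the terms $\sin^2\psi$ shows that $\eta\rho_1(z)\le CR$ and $\mathcal N_1(x)\le j+CR$ on $Q$. By (A.1), $N_1\le C(j+R)$ on $Q$.

If $R\ge C_0\ell^2$, then $x_0+2ih$ is linked to some $\omega$ with $\operatorname{Im}\omega\ge\rho_0(\omega)\ge R\delta_j/4$ and $\kappa_0(\omega)\ge1/2$. Since $\delta_j^3\ge\sqrt n$, (A.2) gives
$$cR^3\le N_0(\omega)\le C(j+R+\ell).$$
In either case $R\le Cj\ell^2$, and so $N_1\le Cj\ell^2$ on $Q$.

Now fix $z\in Q$. If $\eta\rho_1(z)\le9C_0\ell^2$, the claim follows from $|m_1'|\le\kappa_1$. Otherwise every $z'$ with $|z'-z|\le\eta/2$ satisfies the hypothesis of Lemma A.1(1). Let $\omega,\omega'$ be linked to $z,z'$.

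We have $\operatorname{Im}\omega\ge\rho_0(\omega)\ge\ell^2\delta_j$ and $\kappa_0(\omega)\ge1/2$. By (A.2), $\mathcal N_0(\operatorname{Re}\omega)\le Cj\ell^2$. Since $\delta_j^4=n^{2/3}j^{1/3}$, Lemma A.2 gives $|\Phi'(\omega)|\ge c\delta_j^{-2}$.

The links give $|\Phi(\omega')-\Phi(\omega)|\le0.6\operatorname{Im}\Phi(\omega)$. Koebe's growth theorem for the univalent map $\Phi^{-1}$ then yields
$$|\omega'-\omega|\le C\eta\delta_j^2\le C/\eta .$$
As $m_0(\omega)=\Phi(\omega)-\omega$, we obtain $|m_1(z')-m_1(z)|\le C\ell/\eta$. Cauchy's estimate finishes the proof. ∎

## Appendix B. Proof of Theorem 2.2

Work on $\mathcal E$. Fix $j$ and put $h=1/\delta_j$, $\varepsilon=n^{-2}$ and $z_0=s_j+ih$, so that $\hat\theta_j=s_j-2\operatorname{Re}m_1(z_0)$.

Apply Lemma A.3 with $x_0=s_j$. Integrating from $z_0$, first horizontally and then downward, gives $|m_1(z)-m_1(z_0)|\le C\ell^2/\operatorname{Im}z$ in the part of $Q$ at height at most $h$. A second integration gives, for $|a|\le h$,
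$$L_1(s_j+a+i\varepsilon)-L_1(s_j+i\varepsilon)=a\,m_1(z_0)+O(\ell^3). \tag{B.1}$$

For complex $z$ we have $P_j(z)=e^{2\operatorname{Re}L_1(z)}/|z^2-s_j^2|$. The denominator changes by a factor of at most $n^C$ between the two arguments in (B.1). Also $P_j(s_j)\le P_j(s_j+i\varepsilon)$.

Call $a$ *good* if $s_j+a$ is at distance at least $h/(16n)$ from every point at time 1. For good $a$,
$$P_j(s_j+a+i\varepsilon)\le\big(1+(16n\varepsilon/h)^2\big)^nP_j(s_j+a)\le eP_j(s_j+a).$$
Combining these facts, every good $a$ with $|a|\le h$ satisfies
$$\log\frac{f_{j,\theta}(s_j+a)}{f_{j,\theta}(s_j)}\ge a(\theta-\hat\theta_j)-C\ell^3 .$$

The values of $a$ that are not good have measure at most $h/4$. So each of $[h/2,h]$ and $[-h,-h/2]$ contains a good set of measure at least $h/4$. Integrating over the one with the sign of $\theta-\hat\theta_j$ proves the theorem. ∎

## Appendix C. Proof of Theorem 3.2

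### C.1 Small indices

We use the following case of a theorem of Bloemendal and Virág [3].

**Fact C.1.** *Let $X$ have $n$ independent $\mathcal N(0,I_n+\gamma^2e_1e_1^T)$ columns, where $\gamma=0$ or $\gamma=1+wn^{-1/3}$ with $w$ fixed. Then $n^{1/6}(s_1-2\sqrt n,\ s_2-2\sqrt n)$ converges in law to a pair of almost surely distinct real random variables. The first of these tends to $+\infty$ in probability as $w\to\infty$.*

The last assertion follows from the variational description of the limit in [3].

Take $M=\gamma e_1y^T$ with $y\sim\mathcal N(0,I_n)$ and $\gamma=1+wn^{-1/3}$. Evaluating $Z+e_1y^T$ on the leading pair of $X$ gives
$$s_1(Z+e_1y^T)\ge s_1(X)-(1-1/\gamma)\theta_1 .$$
Fix $\epsilon>0$. By Fact C.1 we may choose $w$, and then $C_\epsilon$, so that for large $n$, with probability at least $1-\epsilon$,
$$s_1(X)-s_1(Z+e_1y^T)\ge n^{-1/6},\qquad s_1(X)-s_2(X)\le C_\epsilon n^{-1/6}.$$
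On this event $\theta_1\ge n^{1/6}/w$. Since $A$ has rank one, $r_{12}^2=\sum_{i,k\le2}A_{ik}^2\ge\theta_1^2$. Lemma 3.1 therefore applies with $\Delta=c_\alpha n^{1/6}$.

For general $j<n$, take $M=\operatorname{diag}(\Lambda I_{j-1},M')$, with $M'$ drawn as above in dimension $n-j+1$. Let $X'$ be the lower right block of $X$. As $\Lambda\to\infty$ we have $X^{-1}\to\operatorname{diag}(0,X'^{-1})$. So the singular triples $j$ and $j+1$ of $X$ converge to the first two of $X'$, padded with zeros. Since $A=\operatorname{diag}(s)-U^TZV$, the quantity $r_{j,j+1}$ converges as well. For $j\le\ell^{20}$ we conclude that
$$\mathcal L_\alpha(n,j)\ge c_\alpha n^{1/6}\ge c_\alpha\delta_j\ell^{-2}.$$

### C.2 Large indices

If $\ell^{20}<j\le n-\ell^{20}$, set $q=j$ and $K=\ell^4$. If $j>n-\ell^{20}$, set $q=n$ and $K=\ell^6$. In both cases $|q-j|=o(K^4)$ and $K^4=o(j)$. Let $M$ have $q$ singular values equal to $\gamma$ and the rest equal to zero.

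**Tuning the spikes.** We choose $\gamma$ and a real $\xi\in[0,\gamma)$ such that
$$\langle(\xi-\lambda)^{-2}\rangle_0=1,\qquad\langle(\xi-\lambda)^{-3}\rangle_0=0. \tag{C.1}$$
Define $D$ by $D^{-4}=\langle(\xi-\lambda)^{-4}\rangle_0$, and let $d_0$ be the distance from $\xi$ to the nearest point at time 0.

If $q=n$, take $\gamma=\sqrt n$ and $\xi=0$. Then $D=n^{1/4}$ and $d_0=\sqrt n$.

If $q<n$, let $\xi$ minimize $\langle(\xi-\lambda)^{-2}\rangle_0$ over $(0,\gamma)$, and scale $\gamma$ so that the minimum is 1. The minimum lies between $n/(4\gamma^2)$ and $4n/\gamma^2$, so $\gamma\asymp\sqrt n$. The second equation in (C.1) reads
$$\frac{n-q}{\xi^3}=\frac q2\Big(\frac1{(\gamma-\xi)^3}-\frac1{(\gamma+\xi)^3}\Big)\asymp\frac{q\,\xi}{\gamma(\gamma-\xi)^3}.$$
For $q\le n/2$ this gives $\xi\asymp\gamma$ and $\gamma-\xi\asymp\gamma(q/n)^{1/3}$. For $q>n/2$ it gives $\gamma-\xi\asymp\gamma$ and $\xi\asymp\gamma(1-q/n)^{1/4}$. Substituting, $D\asymp\delta_q$ and $d_0/D\asymp\min(q,n-q)^{1/4}$.

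In all cases $D\asymp\delta_j$ and $KD=o(d_0)$.

**Local expansions.** Let $x_*=\Phi(\xi)$. For $|w|\le2KD$, a geometric series and (C.1) give
$$m_0(\xi+w)=m_0(\xi)-w-(1+o(1))\frac{w^3}{D^4},\qquad\Phi(\xi+w)=x_*-(1+o(1))\frac{w^3}{D^4}. \tag{C.2}$$
Integrate the first expansion, using $\operatorname{Im}L_0(\xi+i0)=\pi q/2$. For $w=tDe^{i\phi}$ with $0<t\le2K$ and $0<\phi<\pi$, this gives
$$N_0(\xi+w)=\frac{\pi q}2+t^4\big(\sin\phi\cos3\phi-\tfrac14\sin4\phi+o(1)\big). \tag{C.3}$$

Let $h=1/\delta_j$. We choose $\omega_a=\xi+t_aDe^{i\phi_a}$, for $a=0,1,2$, with $\operatorname{Im}\Phi(\omega_a)=h$ and
$$t_0=t_1=K,\quad t_2=2K,\qquad\phi_0=\tfrac{2\pi}3+o(1),\quad\phi_1,\phi_2=\tfrac\pi3+o(1).$$
Such angles exist by (C.2) and the intermediate value theorem, because $h=o(K^3/D)$.

We have $h\rho_0(\omega_a)\asymp K\gg\ell^2$. So on $\mathcal E$ each $\omega_a$ is linked to some $z_a$. Writing $x_a=\operatorname{Re}z_a$, we have $x_a=x_*+O(K^3/D)$ and $\rho_1(z_a)\asymp K/h$.

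**Locating $s_j$.** By (A.1) and (C.3), uniformly for $|y-x_a|\le1.5h$,
$$\mathcal N_1(y)=q+(b_a+o(1))K^4,\qquad(b_0,b_1,b_2)=\frac{3\sqrt3}{4\pi}(1,-1,-16). \tag{C.4}$$
In particular $\mathcal N_1(x_1)<j\le\mathcal N_1(x_0)$, so $x_0<s_j\le x_1$.

**Two nearby pairs with different signals.** Let $a\in\{1,2\}$. Lemma A.3 applies at $x_a$. It shows that $m_1=m_0(\omega_a)+O(\ell^2/h)$ on the part of the box at height at least $h/4$. Hence
$$\rho_1(x_a+ih/4)=(1+o(1))\,\rho_1(x_a+ih).$$
If no point lay within $h$ of $x_a$, the left side would be at most $\frac12\rho_1(x_a+ih)$. So there is such a point. By (C.4) it is a singular value $s_{k_a}$ with $j-CK^4\le k_a<j$.

Since $\delta_{k_a}=(1+o(1))\delta_j$, the argument used in $\hat\theta_{k_a}$ lies in the same part of the box. By (C.2),
$$\hat\theta_{k_a}=x_*-2m_0(\xi)+(1+o(1))t_aD .$$
Thus $\hat\theta_{k_2}-\hat\theta_{k_1}=(1+o(1))KD$. Some $k\in\{k_1,k_2\}$ therefore satisfies
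$$|\hat\theta_k-\hat\theta_j|\ge KD/3,\qquad|s_k-s_j|\le CK^3/D .$$

Put $\Delta=D/(CK^3)$. Among indices $k\ne j$ with $|s_k-s_j|\le1/\Delta$, let $k(s)$ maximize $|\hat\theta_k-\hat\theta_j|$, choosing any $k\ne j$ if there is none. By (2.4) and $K\gg\ell^3$, with probability at least $1-3/n$ this index satisfies
$$|s_k-s_j|\le1/\Delta,\qquad r_{jk}\ge|\theta_k-\theta_j|\ge KD/4\ge\Delta .$$
Since $\Delta\ge c\delta_j\ell^{-18}$, Lemma 3.1 completes the proof. ∎

## Appendix D. Proof of Theorem 4.1

**Comparison with pure noise.** By continuity we may assume that $M$ has distinct singular values. Let $\lambda(t)$ be the vector of ordered singular values of $X_t$, with the last one given the sign of $\det X_t$. Let $\mathcal R=\{e_i\pm e_k:i<k\}$, the positive roots of type $D_n$. Itô's formula (cf. [5]) gives
$$d\lambda=d\beta+\frac12\sum_{a\in\mathcal R}\frac a{a^T\lambda}\,dt,$$
where $\beta$ is a standard Brownian motion. Started in the cone $\{a^T\lambda>0\text{ for all }a\in\mathcal R\}$, this equation has a unique strong solution, which never reaches the boundary [10].

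Let $\lambda'$ be the solution driven by the same $\beta$ and started from $\epsilon\lambda(0)$, where $0<\epsilon<1$. The difference $w=\lambda-\lambda'$ solves the linear equation
$$\dot w=-\sum_{a\in\mathcal R}c_a\,(a^Tw)\,a,\qquad c_a=\frac1{2(a^T\lambda)(a^T\lambda')}.$$

The simple roots $e_1-e_2,\dots,e_{n-1}-e_n,\ e_{n-1}+e_n$ form a basis, and each $a\in\mathcal R$ is a nonnegative combination of them. For a simple root $b$, the map $a\mapsto a-b$ is a bijection from $\{a\in\mathcal R:a^Tb=1\}$ to $\{a\in\mathcal R:a^Tb=-1\}$, and $c_{a-b}\ge c_a$. So if $w$ is in the closed cone and $b^Tw=0$, then
$$b^T\dot w=\sum_{a:\,a^Tb=1}(c_{a-b}-c_a)\,a^Tw\ge0 .$$
In the coordinates $b^Tw$, the equation thus has nonnegative off-diagonal coefficients, and it preserves the closed cone.

It follows that $a^T\lambda(1)\ge a^T\lambda'(1)$ for all $a\in\mathcal R$. Since $H^2=1+\sum_{a=e_1\pm e_k}(a^T\lambda)^{-2}$, the variable $H$ is stochastically smaller under $M$ than under $\epsilon M$. Now let $\epsilon\to0$.

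**The null case.** Let $W$ be a symmetric $n\times n$ matrix with independent standard Gaussian entries on and above the diagonal. The edge moment bounds of [18, 19] state that
$$\mathbf E\operatorname{tr}W^{2p}\le Cn(4n)^pp^{-3/2}\qquad\text{for }1\le p\le n^{2/3}.$$
The covariances of the entries of $Z$ are nonnegative and at most those of $W$. By Wick's formula the same bound holds for $\mathbf E\operatorname{tr}(ZZ^T)^p$.

Put $y_k=n^{1/6}(2\sqrt n-s_k)$. Taking $p=\lfloor n^{2/3}/y\rfloor$ gives $\mathbf E\,\#\{k:y_k\le y\}\le Cy^{3/2}$ for $1\le y\le n^{2/3}$, and this is trivial for larger $y$. Summing over dyadic $y$,
$$\mathbf E\sum_k\big(1+\max(y_k,0)\big)^{-2}\le C .$$
By Fact C.1, both $y_1$ and $1/(y_2-y_1)$ are bounded in probability. Hence $\sum_{k\ge2}(y_k-y_1)^{-2}=O_P(1)$, and
$$H^2\le1+2\sum_{k\ge2}(s_1-s_k)^{-2}=O_P(n^{1/3}).$$

Using $\mathcal C^{\rm cond}$ at level $\alpha/2$ gives $\mathcal L_\alpha(n,1)\le C_\alpha n^{1/6}$. The matching lower bound is in Theorem 3.2. ∎
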